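# Linear Programming by Trial and Error: One Version Space for Every Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear programming when the constraints are hidden and a failed trial reveals only the index of one violated constraint, chosen by an adversary. For $m$ constraints, $d$ variables and encoding length $L$, Bei, Chen and Zhang left the required number of trials between $\Omega(m^{\lfloor d/2\rfloor})$ and $(mdL)^{\mathrm{poly}(d)}$. We show that it is essentially the number of bases of the program times the number of bits of precision. For programs over a simplex with small margin $\epsilon$, it lies between $\Omega(m^{d}\log\frac1\epsilon)$ and $O(m^{d+1}\log\frac1\epsilon)$ for fixed $d$, and it is $\Theta(d^m\log\frac1\epsilon)$ for fixed $m\ge2$. The lower bounds hold for randomized learners. The algorithm adapts an idea of Katz-Samuels, Mason, Jamieson and Nowak from best arm identification: replace a nonconvex version space by convex pieces, measure each piece separately, and query greedily against the worst response. The same algorithm learns any cover of a simplex by convex sets with a number of queries linear in $\log\frac1\epsilon$.

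## 1 Introduction

Many systems tell a user which requirement a proposal has failed without saying what the requirement is. A participant rejects a proposed allocation, or a configuration fails one named test. Bei, Chen and Zhang [2, 3] call this the *trial-and-error* model. For linear programming, the learner proposes a point and is either told that it is feasible or given the index of a violated constraint.

The difficulty depends on how that index is chosen. If it belongs to the furthest violated constraint, there is a polynomial-time algorithm [3]. If it is arbitrary, the bounds of [3] are far apart: $\Omega(m^{\lfloor d/2\rfloor})$ trials are necessary, and $(mdL)^{\mathrm{poly}(d)}$ suffice. To our knowledge neither has been improved. This leaves the question: *how many trials does a hidden linear program require?*

We first show that the exponent $\lfloor d/2\rfloor$ is too small by a factor of two. We then give an algorithm with exponent $d+1$ and optimal dependence on the precision. The bounds match up to a constant for every fixed number of constraints. For fixed dimension they differ by a factor of $m$, which we have not been able to remove.

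The algorithm builds on `GRAILS` [11], which was designed for noiseless best arm identification. In both problems a hypothesis is discarded either because it contradicts a response or because its solution has been tried, and in both the surviving hypotheses form a nonconvex set. `GRAILS` splits that set into one convex piece per arm. Our "arms" form a continuum, so the main step is to find a different family of pieces, whose size does not depend on the precision.

## 2 Problem Setup

Let $d\ge1$, $n=d+1$, $m\ge2$ and $\epsilon\in(0,1]$. Write $\Delta=\{x\in\mathbb R^n_{\ge0}:\sum_v x_v=1\}$, and let $\Delta_S$ be the face supported on $S\subset[n]$. Distances are in $\ell_1$, and the distance to the empty set is infinite.

An *instance* consists of hidden rows $a_1,\dots,a_m\in[-1,1]^n$. A point $x\in\Delta$ is feasible if $a_i\cdot x\le0$ for all $i$. We assume *margin* $\epsilon$: some $y\in\Delta$ has $a_i\cdot y\le-\epsilon$ for all $i$. In a *trial*, the learner proposes $x\in\Delta$. If $x$ is infeasible, the oracle returns any *label* $i$ with $a_i\cdot x>0$.

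By the standard bounds on the size of solutions, a solvable system of strict inequalities of encoding length $L$ takes this form after an affine change of variables, with $\log(1/\epsilon)=\mathrm{poly}(L)$. A learner that exhausts its budget can therefore declare such a system unsolvable.

Let $X_i$ be the set of points that have received label $i$, and let $H_i=\mathrm{conv}(X_i)$. We consider three minimax quantities, each a function of $m$, $d$ and $\epsilon$.

- **Deterministic search:** $\Lambda_{\rm det}$ is the least $T$ such that some deterministic learner proposes a feasible point within $T$ trials, for every instance and oracle.
- **Randomized search:** $\Lambda_{\rm rand}$ is defined in the same way, with success probability at least $1/2$.
- **Covering:** $\Lambda_{\rm cov}$ is the least $T$ such that some deterministic learner, given *completely arbitrary* labels in $[m]$, ensures within $T$ trials that every point of $\Delta$ is within distance $\epsilon$ of some $H_i$.

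As long as all trials fail, a point of margin $\epsilon$ is at distance more than $\epsilon$ from every $H_i$. Hence
$$\Lambda_{\rm rand}\le\Lambda_{\rm det}\le\Lambda_{\rm cov}.$$

A *basis* is a pair $b=(I,S)$ with $I\subset[m]$, $S\subset[n]$ and $|I|=|S|\ge1$. By Vandermonde's identity there are $N-1$ bases, where $N=\binom{m+n}{n}$.

For $\epsilon\le(m+n)^{-20}$, our contributions are the following.

- **Many constraints:** If $m>3d$, all three quantities lie between $2^{-O(d)}(m/d)^d\log\frac1\epsilon$ and $2^{O(d)}(m/d)^{d+1}\log\frac1\epsilon$.
- **Many variables:** If $m\le n$, all three equal $(n/m)^m\log\frac1\epsilon$ up to a factor of $2^{O(m)}$.
- **Computation:** The learner can be implemented in randomized time $\mathrm{poly}(N,\log\frac1\epsilon)$.

## 3 Related Work

The closest work is [3]. Its upper bound also works with the hulls $H_i$ and the holes between them, and its lower bound hides the solution at one of the many vertices of a polytope. Convex position is likewise a familiar source of hard instances in active learning [5]. Running the ellipsoid method on the unknown input of a trial-and-error problem appears in [2, 3].

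**Greedy Volume Reduction:** Hegedűs [10] and Amin, Kearns and Syed [1] analyze learners that shrink an explicit version space. Katz-Samuels, Mason, Jamieson and Nowak [11] make this approach efficient for best arm identification. We take from them the passage to separately measured convex pieces and the worst-case greedy query. Applying cutting planes to dual certificates is also the idea behind the ellipsoid-against-hope algorithm [13]. Our bases are the square kernels of Shapley and Snow [14].

**Learning Convex Regions:** Goldberg and Marmolejo-Cossío [7] learn a partition of the simplex into $m$ convex regions with disjoint interiors. They use $m^{O(d^2)}\log^d\frac1\epsilon$ queries for fixed $d$, and $(d\log\frac1\epsilon)^{O(m^2)}$ for fixed $m$. Grebennikov et al. [8] obtain polylogarithmic query bounds for special cases of fair division with convex preferences.

## 4 No Way Around the Bases

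The lower bound of [3] counts the vertices of one polytope. One might hope that this is the true complexity, since the feasible region is itself a single polytope. However, an adversary can keep many different programs consistent with its answers at once.

**Theorem 1.** *If $m>3d$ and $\epsilon\le(m+n)^{-20}$, then*
$$\Lambda_{\rm rand}\ \ge\ \frac1{10}\Big\lfloor\frac{m-1}{3d}\Big\rfloor^{d}\log_2\frac1\epsilon .$$
*This remains true if trials may be made anywhere in the affine hull of $\Delta$.*

A similar obstruction arises when variables outnumber constraints.

**Theorem 2.** *If $m\le n$ and $\epsilon\le(m+n)^{-20}$, then*
$$\Lambda_{\rm rand}\ \ge\ \frac1{10}\Big\lfloor\frac nm\Big\rfloor^{m}\log_2\frac1\epsilon .$$

**Techniques:** Both proofs construct many sites, any one of which could hold the solution, and force a separate binary search at each. For Theorem 1 the sites form a $d$-dimensional grid. Each site is surrounded by $d+1$ labels, one for each coordinate and one for the sum of the coordinates. A label is thus shared by a whole hyperplane of sites, which would normally let the learner transfer information between them. We prevent this with one quadratic perturbation of the grid, which bends all $d+1$ families of hyperplanes into convex position simultaneously.

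## 5 A Greedy Algorithm for Hidden Constraints

### 5.1 Convex Pieces for a Nonconvex Version Space

The natural version space consists of all instances of margin $\epsilon$ that agree with the labels. It is not convex, because different instances have different feasible points. Fixing the feasible point restores convexity, but requires about $\epsilon^{-d}$ pieces.

Instead, we keep only the rows in a basis and absorb their dual multipliers into them. For $b=(I,S)$, let $V_b$ be the set of all $(g_i)_{i\in I}$ with $g_i\in[-3,3]^n$ such that
$$\sum_{i\in I}g_i(v)\le-\frac\epsilon2\quad\text{for all } v\in S,\qquad\qquad g_i\cdot x\ge0\quad\text{for all } i\in I,\ x\in X_i. \tag{1}$$
This is a polytope in $\mathbb R^{n|I|}$, and it shrinks as labels arrive. Any of its elements proves that the hulls $H_i$, $i\in I$, have no common point in $\Delta_S$. Call $b$ *alive* if
$$\mathrm{vol}(V_b)\ge(\epsilon/2n)^{n|I|}.$$

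The following lemma is the reason that these pieces suffice.

**Lemma 1.** *Let $y\in\Delta$, let $q_1,\dots,q_m:\Delta\to\mathbb R$ be continuous, and let $U_1,\dots,U_m$ be nonempty open subsets of $\{u\in\mathbb R^n:u\cdot y<0\}$. There are a basis $(I,S)$, a point $x\in\Delta_S$, vectors $u_i\in U_i$ and a probability vector $\lambda$ on $I$ such that*

(a) *$q_i(x)=\max_j q_j(x)$ for all $i\in I$, and*

(b) *$\sum_{i\in I}\lambda_iu_i(v)<0$ for all $v\in S$.*

### 5.2 The Algorithm

Let $\hat g^{\,b}$ be the centroid of $V_b$. Define
$$p_i(x)=\min\big(\{1\}\cup\{\hat g^{\,b}_i\cdot x:\ b=(I,S)\text{ is alive and }i\in I\}\big),\qquad p(x)=\max_{i\in[m]}p_i(x).$$
If $p_i(x)<0$, then giving $x$ the label $i$ cuts the centroid out of some alive piece. If $p(x)<0$, this happens whichever label the adversary chooses.

> **Algorithm 1.** Start with every $X_i$ empty, and repeat:
> 1. Compute $x\in\arg\min_{\Delta}p$. If $p(x)\ge0$, stop.
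> 2. Propose $x$. If it is feasible, return it.
> 3. Otherwise, receive a label $i$ and add $x$ to $X_i$.

### 5.3 The Upper Bound

The greedy rule cannot stall while part of the simplex remains uncovered.

**Lemma 2.** *If some $y\in\Delta$ is at distance more than $\epsilon$ from every $H_i$, then $\min_\Delta p\le-\epsilon/(2n)$.*

**Theorem 3.** *Algorithm 1 witnesses*
$$\Lambda_{\rm cov}\le 3\,n\min(m,n)\binom{m+n}{n}\ln\frac{12n}\epsilon .$$

When there are few constraints, it is enough to run Algorithm 1 on each face with $m$ vertices.

**Theorem 4.** *If $m\le n$, then*
$$\Lambda_{\rm cov}\le3m^2\,4^m\binom nm\ln\frac{12m}\epsilon .$$

Although $p$ is not convex, it can be minimized by solving one linear program per basis. Exact centroids are also unnecessary.

**Proposition 1.** *There is a randomized implementation of Algorithm 1 that runs in time $\mathrm{poly}(N,\log\frac1\epsilon)$, succeeds with probability at least $0.99$, and meets the bound of Theorem 3 up to a universal constant.*

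**Comparison to prior work:** For fixed $d$, Theorems 1 and 3 place the exponent of $m$ in $[d,d+1]$, whereas [3] placed it between $\lfloor d/2\rfloor$ and $\mathrm{poly}(d)$. They also show that the exponent of $\log\frac1\epsilon$ is exactly one. For fixed $m$, Theorems 2 and 4 give $\Theta(d^m\log\frac1\epsilon)$.

## 6 Learning Convex Covers

The covering guarantee assumes nothing about the labels, so it applies beyond linear constraints.

**Corollary 1.** *Let convex sets $C_1,\dots,C_m$ cover $\Delta$, and let a query at $x$ return any $i$ with $x\in C_i$. After $\Lambda_{\rm cov}$ queries, one can name for every $y\in\Delta$ a set $C_i$ within distance $\epsilon$ of $y$.*

This takes $O(m^{d+1}\log\frac2\epsilon)$ queries for fixed $d$ and $O(d^m\log\frac2\epsilon)$ for fixed $m$. It improves both bounds of [7], and it allows the regions to overlap.

In rent division, $x\in\Delta$ lists the prices of $n$ rooms, and tenant $j$ accepts room $i$ when $x\in C_{j,i}$. We assume that each tenant's sets cover $\Delta$ and that free rooms are acceptable, meaning $C_{j,i}\supset\{x\in\Delta:x_i=0\}$. A query asks a tenant to name an acceptable room.

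**Corollary 2.** *For $n$ tenants with convex sets $C_{j,i}$, $O(n^34^n\log\frac n\epsilon)$ queries suffice to find prices $x$ and a permutation $\sigma$ such that $x$ is within distance $\epsilon$ of $C_{j,\sigma(j)}$ for every $j$.*

## 7 Conclusion

Several questions remain. First, a factor of $m$ separates our bounds in fixed dimension. We expect $d$ to be the true exponent, because the complement of $m$ convex sets has only $O(m^d)$ components [12]. Second, we have not determined the base of the exponential when $m$ and $d$ are comparable. Finally, our lower bounds use overlapping hulls, so disjoint convex regions may admit better bounds than Corollary 1.

## References

[1] K. Amin, M. Kearns, U. Syed. Bandits, query learning, and the haystack dimension. COLT, 2011.

[2] X. Bei, N. Chen, S. Zhang. On the complexity of trial and error. STOC, 2013.

[3] X. Bei, N. Chen, S. Zhang. Solving linear programming with constraints unknown. ICALP, 2015.

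[4] D. Bertsimas, S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 2004.

[5] S. Dasgupta. Analysis of a greedy active learning strategy. NIPS, 2004.

[6] F. Frick, K. Houston-Edwards, F. Meunier. Achieving rental harmony with a secretive roommate. *American Mathematical Monthly*, 2019.

[7] P. Goldberg, F. Marmolejo-Cossío. Learning convex partitions and computing game-theoretic equilibria from best response queries. WINE, 2018.

[8] A. Grebennikov, X. Isaeva, A. Malyutin, M. Mikhailov, O. Musin. Logarithmic algorithms for fair division problems. arXiv preprint, 2021.

[9] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 1960.

[10] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. COLT, 1995.

[11] J. Katz-Samuels, B. Mason, K. Jamieson, R. Nowak. Practical, provably-correct interactive learning in the realizable setting: The power of true believers. NeurIPS, 2021.

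[12] M. Kovalev. A property of convex sets and its application. *Matematicheskie Zametki*, 1988.

[13] C. Papadimitriou, T. Roughgarden. Computing correlated equilibria in multi-player games. *Journal of the ACM*, 2008.

[14] L. Shapley, R. Snow. Basic solutions of discrete games. *Contributions to the Theory of Games I*, 1950.

[15] F. Su. Rental harmony: Sperner's lemma in fair division. *American Mathematical Monthly*, 1999.

[16] P. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.

## A Lower Bound Proofs

Throughout this section $\epsilon\le(m+n)^{-20}\le2^{-40}$ and $J=\lceil\epsilon^{-1/2}\rceil\le2\epsilon^{-1/2}$.

**Lemma 3.** *Let $Z$ be a finite set of sites and let $h\ge2$. Let $c=(c_z)_{z\in Z}$ have independent entries, each uniform on a set of size $J^{h-1}$. Suppose that some points $x$ are assigned a site $z(x)$, in a way that does not depend on $c$. Suppose that each $c$ defines a labeling $\ell_c$ of all points, and that each pair $(c,z^*)$ with $z^*\in Z$ defines an instance of margin $\epsilon$, such that:*

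(i) *If $x$ has no site, $\ell_c(x)$ does not depend on $c$. Otherwise it depends on $c$ only through $c_{z(x)}$, and it takes at most $h$ values.*

(ii) *In the instance $(c,z^*)$, the point $x$ violates constraint $\ell_c(x)$ unless $z(x)=z^*$ and $c_{z^*}=\omega(x)$, where $\omega(x)$ depends only on $x$.*

*Then $\Lambda_{\rm rand}\ge\frac1{10}|Z|\log_2\frac1\epsilon$.*

*Proof.* Draw $z^*$ uniformly and independently of $c$. Let the oracle answer $\ell_c(x)$ whenever that answer is valid.

**Step 1: Removing the dependence on $z^*$.** Consider a simulated run of $T$ trials in which every answer is $\ell_c(x)$. Call a site $z$ *exposed* if some trial $x$ has $z(x)=z$ and $\omega(x)=c_z$. By (ii), the real run agrees with the simulated one, and contains no feasible trial, until $z^*$ is exposed. The simulated run is independent of $z^*$. So the success probability is at most the expected fraction of exposed sites.

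**Step 2: The cost of exposing a site.** Let $t=\lfloor\log_h(J^{h-1}/4)\rfloor$. Fix a site $z$, the learner's coins, and all entries of $c$ except $c_z$. By (i), as $c_z$ varies, the first $t$ trials with site $z$ range over at most $1+h+\dots+h^{t-1}\le h^t$ points. These trials therefore expose $z$ with probability at most $h^t/J^{h-1}\le1/4$.

At most $T/(t+1)$ sites receive more than $t$ trials. Success probability $1/2$ thus requires $T\ge(t+1)|Z|/4$. Since $h\le2^{h-1}$, we have $t+1\ge\log_2J-2\ge0.45\log_2(1/\epsilon)$. ∎

### Proof of Theorem 1

Set
$$k=\Big\lfloor\frac{m-1}{3d}\Big\rfloor,\qquad K=dk,\qquad \beta=\frac1{4d},\qquad \eta=\frac1{100K^4},\qquad \delta=5K\epsilon .$$
We work in $E=\{(x_0,\dots,x_d):\sum_ax_a=0\}$. Identify $\Delta$ affinely with the simplex $\{x\in E:x_1,\dots,x_d\ge0,\ x_0\ge-2K\}$.

**Step 1: The sites.** Let $Z=\{z\in E:z_1,\dots,z_d\in[k]\}$, so $|Z|=k^d$. Define
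$$Q(z)_a=(d+1)z_a^2-\|z\|_2^2\qquad(0\le a\le d).$$
Then $Q(z)\in E$, $\|z\|_1\le2K$ and $\|Q(z)\|_\infty\le2K^3$. Put
$$c_z=z+\eta Q(z)+\xi_z,$$
where $\xi_z\in E$ has coordinates $1,\dots,d$ drawn independently and uniformly from $5d\delta\cdot\{0,\dots,J-1\}$.

Since $m+n\ge\max(6,3K)$, we have $\epsilon^{-1/2}\ge6^3(3K)^7$. Hence
$$\|\xi_z\|_\infty\le5d^2\delta J\le50K^3\epsilon^{1/2}\le\eta/10 .$$
In particular $\delta\le\eta/10\le\beta/4$ and $\|c_z-z\|_\infty\le3/(100K)\le\beta/4$. It follows that $c_z\in\Delta$.

**Step 2: The labeling.** There are two cases for $x\in E$.

- Suppose some $x_a$ with $a\ge1$ is at distance at least $\beta$ from each of $1,\dots,k$. Take the first such $a$, and let $s$ be the number of elements of $[k]$ below $x_a$. The point has no site, and its label is $(\mathrm{far},a,s)$.
- Otherwise there is a unique $z\in Z$ with $|x_a-z_a|<\beta$ for all $a\ge1$, and then $\|x-z\|_\infty<1/4$. Set $z(x)=z$. The label is $(\mathrm{near},a,z_a)$, where $a\in\{0,\dots,d\}$ is the first index minimizing $(x-c_z)_a$.

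There are $d(k+1)$ far labels and $dk+d(k-1)+1$ near labels, for a total of $3dk+1\le m$. Any remaining indices repeat an existing constraint. Condition (i) holds with $h=d+1$.

**Step 3: The instance.** Given $z^*$, let $\nu_a=e_a+2\eta z^*$, where $e_a$ is a coordinate vector. Note that $\|\nu_a\|_1\le2$. Each label receives a constraint $f(x)\le0$ as follows.

| Label | $f(x)$ |
|---|---|
| $(\mathrm{far},a,s)$ or $(\mathrm{near},a,s)$ with $s<z_a^*$ | $z_a^*-\beta/2-x_a$ |
| $(\mathrm{far},a,s)$ with $s\ge z_a^*$, or $(\mathrm{near},a,s)$ with $s>z_a^*$ | $x_a-z_a^*-\beta/2$ |
| $(\mathrm{near},a,z_a^*)$ | $-\nu_a\cdot(x-c_{z^*})-\delta$ |

Every such $f$ satisfies $f(c_{z^*})\le-\delta$, and $|f|\le5K$ on $\Delta$. The values of $f/(5K)$ at the vertices of $\Delta$ therefore form the rows of an instance of margin $\epsilon$.

**Step 4: Validity of the labels.** If $x$ has a label from the first two lines of the table, then $x_a$ is at least $\beta$ away from $z_a^*$, on the side that violates the constraint.

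Now let $x$ have label $(\mathrm{near},a,z_a^*)$ and site $z$, so that $z_a=z_a^*$. Put $w=x-c_z$. The coordinates of $w$ sum to zero and $w_a$ is the smallest, so $w_a\le-\|w\|_\infty/d$. Also $|2\eta z^*\cdot w|\le4\eta K\|w\|_\infty\le\|w\|_\infty/(2d)$. Hence
$$\nu_a\cdot w\le-\frac{\|w\|_\infty}{2d}. \tag{2}$$
Because $z_a=z_a^*$, we have $Q(z)_a-Q(z^*)_a=\|z^*\|_2^2-\|z\|_2^2$. Expanding gives
$$\nu_a\cdot(c_z-c_{z^*})=-\eta\|z-z^*\|_2^2+2\eta^2z^*\cdot\big(Q(z)-Q(z^*)\big)+\nu_a\cdot(\xi_z-\xi_{z^*}).$$
The second term is at most $16\eta^2K^4=0.16\eta$, and the third is at most $0.4\eta$.

If $z\ne z^*$, then $\|z-z^*\|_2^2\ge2$, so the right side is at most $-\eta$. Together with (2), this gives $f(x)\ge\eta-\delta>0$.

If $z=z^*$, then (2) gives $f(x)>0$ unless $\|x-c_{z^*}\|_\infty\le2d\delta$. The possible values of $c_{z^*}$ are at least $5d\delta$ apart, so at most one of them is this close to $x$. This proves (ii), and Lemma 3 completes the proof. The labeling is defined and valid on all of $E$, which gives the last claim of the theorem. ∎

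### Proof of Theorem 2

**Step 1: The construction.** Partition $[n]$ into groups $G_1,\dots,G_m$ of size at least $\lfloor n/m\rfloor$, and let $w_i(x)=\sum_{v\in G_i}x_v$. The sites are $Z=G_1\times\dots\times G_m$. Let $z(x)$ select the first largest coordinate of $x$ in each group.

Put $\delta=3\epsilon$. Let $c_z=\frac1m\mathbf 1+\xi_z\in\mathbb R^m$, where $\xi_z$ sums to zero and its first $m-1$ coordinates are independent and uniform on $3m\delta\cdot\{0,\dots,J-1\}$. Then
$$\|\xi_z\|_\infty\le\rho:=3m^2\delta J\le18m^2(2m)^{-10}\le\frac1{5m^2},$$
so $c_z$ is a probability vector. Let $\ell_c(x)$ be the first $i$ maximizing $w_i(x)-c_{z(x),i}$. Condition (i) holds with $h=m$.

Given $z^*$, let $o(x)$ be the mass of $x$ outside $\{z_1^*,\dots,z_m^*\}$, and define
$$f_i(x)=w_i(x)-c_{z^*,i}+o(x)-\delta .$$
Every $f_i$ equals $-\delta$ at the point with mass $c_{z^*,j}$ on $z_j^*$ for each $j$. Also $|f_i|\le3$ on $\Delta$. So the functions $f_i/3$ define an instance of margin $\epsilon$.

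**Step 2: Validity of the labels.** Let $i=\ell_c(x)$ and $\theta=w_i(x)-c_{z(x),i}$. The differences $w_j(x)-c_{z(x),j}$ sum to zero. Thus $\theta\ge0$, and all of them lie in $[-m\theta,\theta]$.

Suppose $z(x)_j\ne z_j^*$ for some $j$. Then $2o(x)\ge w_j(x)\ge\frac1m-\rho-m\theta$, so $\theta+o(x)\ge m^{-2}-\rho$. Therefore
$$f_i(x)\ge\theta+o(x)-2\rho-\delta\ge m^{-2}-4\rho>0 .$$

Suppose instead that $z(x)=z^*$. Then $f_i(x)>0$ unless $\theta\le\delta$, in which case $\|w(x)-c_{z^*}\|_\infty\le m\delta$. At most one possible value of $c_{z^*}$ satisfies this. So (ii) holds, and Lemma 3 applies. ∎

## B Upper Bound Proofs

### Proof of Lemma 1

**Step 1: General position.** Choose $u_i\in U_i$ so that, whenever $|S'|=|I'|+1$, the restrictions to $S'$ of $\mathbf 1$ and of the vectors $u_i$, $i\in I'$, are linearly independent. This is possible because the $U_i$ are open and we only need to avoid the zeros of finitely many nonzero polynomials.

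**Step 2: A fixed point.** Let $M(x)=\arg\max_jq_j(x)$. For $x\in\Delta$ and a probability vector $\mu$ on $[m]$, consider the correspondence
$$(x,\mu)\ \mapsto\ \Big(\arg\min_{x'\in\Delta}\sum_i\mu_i\,u_i\cdot x'\Big)\times\{\mu':\mathrm{supp}(\mu')\subset M(x)\}.$$
Its values are nonempty and convex. Its graph is closed, since the $q_j$ are continuous. Kakutani's theorem gives a fixed point $(x,\mu)$.

Let $S=\mathrm{supp}(x)$. The vector $\sum_i\mu_iu_i$ attains its smallest coordinate at every $v\in S$. That smallest coordinate is at most $\sum_i\mu_i\,u_i\cdot y<0$.

**Step 3: Extracting a basis.** Consider the probability vectors $\lambda$ supported on $M(x)$ for which $\sum_i\lambda_iu_i$ is constant on $S$. They form a polytope containing $\mu$, defined by nonnegativity and $|S|$ linear equations. Take a vertex $\lambda$ that minimizes the constant, and let $I$ be its support. Then $|I|\le|S|$, and (a) and (b) hold. If $|I|<|S|$, restricting to any $|I|+1$ elements of $S$ contradicts Step 1. So $(I,S)$ is a basis. ∎

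### Proof of Lemma 2

**Step 1: Separating $y$ from the hulls.** Define the open sets
$$U_i=\{u\in(-2,2)^n:\ u\cdot y<0,\ \ u\cdot x'>\epsilon\text{ for all }x'\in X_i\}.$$
If $X_i$ is empty, then $-\mathbf 1\in U_i$. Otherwise, duality between $\ell_1$ and $\ell_\infty$ gives $a\in[-1,1]^n$ with
$$a\cdot(x'-y)\ge\mathrm{dist}(y,H_i)>\epsilon\qquad\text{for all }x'\in H_i. \tag{3}$$
Then $(1-\gamma)(a-(a\cdot y)\mathbf 1)-\gamma\mathbf 1\in U_i$ for small $\gamma>0$. Apply Lemma 1 with $q_i=p_i$ to obtain $b=(I,S)$, $x$, $u_i$ and $\lambda$.

**Step 2: The basis is alive.** For any $\zeta_i\in[0,\epsilon/(2n)]^n$, $i\in I$, set
$$g_i=\lambda_i(u_i-\epsilon\mathbf 1)+\zeta_i .$$
The entries of $g_i$ lie in $[-3,3]$, and $g_i\cdot x'\ge0$ for $x'\in X_i$. For $v\in S$, property (b) gives
$$\sum_{i\in I}g_i(v)\le-\epsilon+|I|\frac{\epsilon}{2n}\le-\frac\epsilon2 .$$
So $V_b$ contains a cube of side $\epsilon/(2n)$, and $b$ is alive.

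**Step 3: Putting it together.** By (a), $p(x)=p_i(x)\le\hat g^{\,b}_i\cdot x$ for every $i\in I$. Sum over $I$. Since $x\in\Delta_S$ and $\hat g^{\,b}$ satisfies (1),
$$|I|\,p(x)\le\sum_{v\in S}x_v\sum_{i\in I}\hat g^{\,b}_i(v)\le-\frac\epsilon2 .$$
The claim follows from $|I|\le n$. ∎

### Proof of Theorem 3

By Lemma 2, the algorithm stops in line 1 only when every point is within $\epsilon$ of some hull. It remains to count the trials.

A trial $x$ with label $i$ has $p_i(x)<0$, so some alive basis $b$ has $\hat g^{\,b}_i\cdot x<0$. Charge the trial to $b$. The new constraint $g_i\cdot x\ge0$ excludes the centroid of $V_b$. Grünbaum's theorem [9] states that a halfspace missing the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.

Let $D=n|I|$. If $b$ is charged $t$ times, then it was alive at its last charge, so
$$6^D(1-1/e)^{t-1}\ge(\epsilon/2n)^D .$$
This gives $t\le1+2.2D\ln(12n/\epsilon)\le3D\ln(12n/\epsilon)$. There are fewer than $N$ bases, and $D\le n\min(m,n)$ for each of them. ∎

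### Proof of Theorem 4

Run Algorithm 1 separately on each of the $\binom nm$ faces with $m$ vertices, and form the hulls $H_i$ from all the trials. By Theorem 3 and $\binom{2m}m\le4^m$, the number of trials is as claimed. Afterwards, every point with at most $m$ nonzero coordinates is within $\epsilon$ of some hull.

Suppose that some $y\in\Delta$ is farther than $\epsilon$ from every hull. Let
$$U_i=\{u:\ u\cdot y<0,\ \ u\cdot x'>0\text{ for all }x'\in\Delta\text{ with }\mathrm{dist}(x',H_i)\le\epsilon\}.$$
This set is open by compactness. It contains $-\mathbf 1$ if $H_i$ is empty. Otherwise it contains $a-(a\cdot y+\gamma)\mathbf 1$, for $a$ as in (3) and small $\gamma>0$.

Apply Lemma 1 with $q_i=-\min(2,\mathrm{dist}(\cdot,H_i))$. The resulting $x$ lies in $\Delta_S$ with $|S|=|I|\le m$, so it is within $\epsilon$ of some hull. By (a), it is within $\epsilon$ of $H_i$ for every $i\in I$. Hence $\sum_{i\in I}\lambda_i\,u_i\cdot x>0$, which contradicts (b). ∎

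## C The Algorithm without Exact Centroids

### Proof of Proposition 1

Lemma 2 uses only two facts: $\hat g^{\,b}\in V_b$ for each alive $b$, and $b$ is alive whenever $V_b$ contains a cube of side $\epsilon/(2n)$.

**Step 1: Replacing the centroids.** Vaidya's cutting-plane method [16] runs in polynomial time and has the following guarantee for a convex set $V\subset[-3,3]^D$. If each of its first $O(D\log(D/\tau))$ query points is separated from $V$ by a hyperplane, then $V$ contains no cube of side $\tau$. (The method of [4] gives a similar guarantee by sampling, as `GRAILS` does.)

Run one copy for each basis, with $\tau=\epsilon/(2n)$. Whenever its query point violates a constraint of the current $V_b$, supply that constraint. Otherwise pause the copy and use its query point as $\hat g^{\,b}$. Call $b$ alive until its copy has exhausted its budget.

Since $V_b$ only shrinks, earlier cuts remain valid, so both facts hold. Each trial with $p(x)<0$ forces another cut in some copy. The number of trials is therefore at most $T=O(n\min(m,n)N\log(n/\epsilon))$.

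**Step 2: Perturbation.** Each $p_i$ is the minimum of at most $N$ linear functions, counting the constant $1=\mathbf 1\cdot x$. In each round, perturb all their coefficients independently by at most $\epsilon/(8n)$, obtaining $\tilde p_i$ and $\tilde p=\max_i\tilde p_i$. Under the hypothesis of Lemma 2, every minimizer $x$ of $\tilde p$ has $p(x)\le-\epsilon/(4n)<0$.

A *selection* is a matrix $A$ whose $i$th row is one of the perturbed vectors of $\tilde p_i$. We require that, for every selection, the following matrices be nonsingular:

1. $A_{I,S}$ with a row of ones appended, when $|S|=|I|+1$;
2. $A_{I,S}$ with a column of ones appended, when $|I|=|S|+1$;
3. $\begin{pmatrix}A_{I,S}&\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix}$, when $|I|=|S|\ge1$.

These determinants are $2^{\mathrm{poly}(n,\log N)}$ nonzero polynomials of degree at most $n$ in the perturbations. By the Schwartz–Zippel lemma, perturbations with $\mathrm{poly}(n,\log N,\log T)$ random bits make all of them nonzero in all rounds with probability at least $0.99$.

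**Step 3: Minimizing $\tilde p$.** Let $x^\circ$ minimize $\tilde p$, with value $\alpha$ and support $S$. Choose the selection $A$ with $A_ix^\circ=\tilde p_i(x^\circ)$ for all $i$. Since $\max_iA_ix\ge\tilde p(x)\ge\alpha$ for every $x\in\Delta$, the point $x^\circ$ is optimal in the matrix game $A$.

Let $\lambda$ be an optimal strategy of the row player, with support $I$. Complementary slackness gives $A_{I,S}x^\circ_S=\alpha\mathbf 1$ and $\lambda_I^\top A_{I,S}=\alpha\mathbf 1^\top$. Conditions 1 and 2 then force $|I|=|S|$. For every $x\in\Delta_S$,
$$\min_{i\in I}\tilde p_i(x)\le\min_{i\in I}A_ix\le\lambda^\top Ax=\alpha .$$
Equality holds throughout at $x^\circ$. Equality at any point $x$ requires $A_{I,S}x_S=\alpha\mathbf 1$, which by condition 3 forces $x=x^\circ$.

Thus $x^\circ$ is the unique maximizer of $\min_{i\in I}\tilde p_i$ over $\Delta_S$, and this maximization is a linear program. We solve that program for every basis and take the solution with the smallest value of $p$. We propose it if that value is negative, and stop otherwise. By Step 2, stopping implies that the covering is complete. Each round takes time $\mathrm{poly}(N,\log\frac1\epsilon)$. ∎

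## D Proofs for Convex Covers

### Proof of Corollary 1

Run the covering strategy. Convexity gives $H_i\subset C_i$, and every $y\in\Delta$ is within $\epsilon$ of one of the known hulls. ∎

### Proof of Corollary 2

We use the following form of the rental harmony theorem [15, 6]. Suppose that, for each $j\in[n]$, closed sets $A_{j,1},\dots,A_{j,n}$ cover $\Delta$ and $A_{j,i}\supset\{x\in\Delta:x_i=0\}$. Then $\bigcap_jA_{j,\sigma(j)}\neq\emptyset$ for some permutation $\sigma$.

Apply Theorem 3 with $m=n$ to each tenant, obtaining hulls $H_{j,i}\subset C_{j,i}$. This takes at most $3n^34^n\ln(12n/\epsilon)$ queries. The sets
$$A_{j,i}=\{x\in\Delta:\mathrm{dist}(x,H_{j,i})\le\epsilon\}\cup\{x\in\Delta:x_i=0\}$$
are known explicitly and satisfy the hypotheses of the theorem. Every point of $A_{j,i}$ is within $\epsilon$ of $C_{j,i}$. So the point and permutation that the theorem provides have the required property, and finding them needs no further queries. ∎
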